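\documentclass[10pt,a4paper]{amsart}
\usepackage[text={440pt,640pt},centering]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lik}{\mathcal{L}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{Optimal designs for discrete choice models via stock-outs}
\author{Claude}
\date{Autonomous unpublished manuscript}

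\begin{abstract}
A $D$-optimal design for a discrete choice experiment depends on the parameter that the experiment is meant to estimate. We remove this circularity for the multinomial logit model with $m$ unstructured alternatives when choice sets may vary in size. Stock $N/(m-1)$ units of every alternative and let $N$ respondents choose in turn among those that are not sold out. We prove that the resulting design is exactly $D$-optimal at the maximum likelihood estimate from its own data, whenever that estimate exists. At the true parameter its expected $D$-efficiency is at least $1-2m/N$, uniformly over the whole parameter space. No sequential procedure improves the order $m/N$, and every design fixed in advance has efficiency below $15/m$ at some parameter. Behind these results is a closed formula for the locally $D$-optimal design, valid for all $m$ and all parameters. We also construct designs of efficiency at least $1-8/k$ from choice sets of size at most $k$, and designs for size exactly $k$ that are asymptotically optimal when $1\ll k\ll m$.
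\end{abstract}
\maketitle

\section{Introduction}
In a discrete choice experiment, each respondent sees a set of alternatives and picks one of them. The standard model for the answers is the multinomial logit model \citep{McF74}. We consider it for $m$ unstructured alternatives, so that alternative $i$ has an unknown attractiveness $\pi_i>0$ and is picked with probability proportional to $\pi_i$. The experimenter decides which choice sets to show, and how often. A design is $D$-optimal if it maximizes the determinant of the information matrix.

Two obstacles stand between this definition and an actual experiment. The first is to find the optimal design for a given $\pi$. Much of the explicit theory assumes that all alternatives are equally attractive \citep{SB07}. For general $\pi$, paired comparisons of three and four alternatives were treated by \citet{GS08} and \citet{KRS21}. \citet{RKS22} used the Laplacian structure of the information matrix to derive a dual problem for choice sets of a fixed size $k$, which they solve numerically. For $k=2$ they obtain rational formulas when the support graph is decomposable, and they conjecture that it always is. \citet{LO26} allow all sizes up to a bound and compute designs by mixed-integer programming or through a relaxation. \citet{YMZ26} construct small non-adaptive designs for a range of choice models.

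The second obstacle is that $\pi$ is unknown, so that optimality is only local \citep{Che53}. The efficiency studies in \citet[Section~6]{RKS22} show how much is lost when the guess of $\pi$ is poor. The usual remedy alternates between estimating the parameter and optimizing the next observation. Such algorithms are known to be asymptotically $D$-optimal in several classes of models with a compact parameter space \citep{Pro10,FGS21}.

We show that both obstacles disappear when the size of the choice sets is left to the experimenter. Consider the following \emph{stock-out rule} for $N=n(m-1)$ respondents: offer all alternatives, and withdraw each one as soon as it has been chosen $n$ times. Let $\hat\xi$ be the design that was used in the end and let $\Lik$ be the likelihood of the answers. Our main result, Theorem~\ref{thm:main}, is that the $D$-efficiency of $\hat\xi$ satisfies
\begin{equation}\label{eq:intro}
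\eff(\hat\xi,\pi)\ge\left(\frac{\Lik(\pi)}{\sup \Lik}\right)^{1/N}
\qquad\text{and}\qquad
\EE_\pi\eff(\hat\xi,\pi)\ge 1-\frac{2m}{N}
\end{equation}
for all $m$, $n$ and $\pi$, where the first inequality holds for every possible sequence of answers. The rule uses no initial guess, no estimate and no optimization. Nevertheless it is optimal in two senses:
\begin{enumerate}
\item[1.] At the maximum likelihood estimate the first bound equals one. The experiment that was carried out is thus exactly the locally $D$-optimal design for the parameter that it returns.
\item[2.] The second bound does not depend on $\pi$, and no sequential procedure has a uniform loss of smaller order than $m/N$. Every non-sequential design has efficiency below $15/m$ somewhere in the parameter space (Theorem~\ref{thm:lower}).
\end{enumerate}

The explanation is a complete solution of the local problem. In Theorem~\ref{thm:closed} we show that the $D$-optimal design on the $2^m-m-1$ possible choice sets is unique, that it is supported on a chain obtained by deleting the most attractive alternatives one after another, and that its weights are given by a short formula. The same chain is sufficient for a whole family of criteria (Theorem~\ref{thm:spectrum}).

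These exact results use choice sets of size up to $m$. Section~\ref{sec:bounded} shows that a limit $k$ on the size costs a fraction of order $1/k$ of the efficiency in the worst case. For sets of size exactly $k$, the setting of \citet{RKS22}, we give an explicit design whose efficiency tends to one as $k\to\infty$ and $k/m\to0$, uniformly in $\pi$. We do not solve the problem for small fixed $k$ exactly, and we make no claim about the decomposability conjecture. Section~\ref{sec:applications} has two examples, and the proofs are in the appendix.

Some ingredients have appeared in other roles. Sampling until a fixed number of successes goes back to \citet{Hal45}. \citet{Top13} uses nested offer sets to realize prescribed sales under the multinomial logit model, and \citet{CM13} use naturally occurring stock-outs to estimate demand. To our knowledge, the optimality of these mechanisms for estimation has not been observed before.

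\section{Preliminaries}
\subsection{Model}
Let $m\ge2$ and $\pi\in\RR^m_{>0}$. For $C\subseteq[m]:=\{1,\dots,m\}$ we write $\pi(C)=\sum_{i\in C}\pi_i$ and denote the indicator vector of $C$ by $\one_C$. A \emph{choice set} is a subset $C$ with $|C|\ge2$. A respondent who is offered $C$ chooses $i\in C$ with probability $\pi_i/\pi(C)$, regardless of earlier answers. Information refers to the identifiable parameters $\beta_i=\log(\pi_i/\pi_m)$, $i<m$.

\subsection{Information matrix}
As in \citet{RKS22}, we work with the $m\times m$ information matrix $M(C,\pi)$ of one answer. It is the Laplacian of the graph with edge weights $\pi_u\pi_v/\pi(C)^2$ for distinct $u,v\in C$. Its quadratic form is a variance:
\begin{equation}\label{eq:variance}
y^TM(C,\pi)y=\frac1{\pi(C)}\sum_{i\in C}\pi_i(y_i-\bar y_C)^2,
\qquad \bar y_C=\frac1{\pi(C)}\sum_{i\in C}\pi_iy_i .
\end{equation}
For a matrix $M$, let $M[B]$ be the principal submatrix on $B$ and let $M^{(m)}$ arise by deleting row and column $m$. The Fisher information for $\beta$ is $M^{(m)}(C,\pi)$. By Kirchhoff's theorem, all principal minors of order $m-1$ of a Laplacian are equal to the sum, over all spanning trees, of the product of the edge weights. We write $\preceq$ for the Loewner order.

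\subsection{Design}
A \emph{design} $\xi=(w_C)$ is a probability vector on the choice sets, and its information matrix is $M(\xi,\pi)=\sum_Cw_CM(C,\pi)$. We call $\xi$ \emph{nested} if its support is totally ordered by inclusion.

\begin{defn}
The \emph{exposure} and the \emph{share} of alternative $i$ under $\xi$ are
\[
s_i=s_i(\xi,\pi)=\sum_{C\ni i}\frac{w_C}{\pi(C)},\qquad p_i=p_i(\xi,\pi)=\pi_is_i .
\]
We write $s_{(1)}\le\dots\le s_{(m)}$ for the ordered exposures.
\end{defn}
The share $p_i$ is the overall probability that $i$ is chosen, so that $\sum_ip_i=1$.

A \emph{sequential procedure} selects choice sets $C_1,\dots,C_N$, each depending on the earlier answers and possibly on external randomization. If the answers are $i_1,\dots,i_N$, its \emph{realized design} $\hat\xi$ and its likelihood are
\[
\hat w_C=\frac{|\{\ell:C_\ell=C\}|}{N},\qquad \Lik(\pi)=\prod_{\ell=1}^N\frac{\pi_{i_\ell}}{\pi(C_\ell)} .
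\]
The observed information is $NM^{(m)}(\hat\xi,\pi)$, and the Fisher information is $NM^{(m)}(\EE_\pi\hat\xi,\pi)$.

\subsection{Optimal designs}
A design $\xi^*$ is \emph{$D$-optimal at $\pi$} if it maximizes $\det M^{(m)}(\xi,\pi)$ among all designs. The \emph{$D$-efficiency} of $\xi$ is
\[
\eff(\xi,\pi)=\left(\frac{\det M^{(m)}(\xi,\pi)}{\det M^{(m)}(\xi^*,\pi)}\right)^{1/(m-1)} .
\]
Since $\hat\xi$ and $\EE_\pi\hat\xi$ are designs, no sequential procedure exceeds this benchmark, even if it knows $\pi$. The efficiency is concave in $\xi$, so a lower bound for $\EE_\pi\eff(\hat\xi,\pi)$ also bounds the efficiency of the Fisher information.

\section{Optimal designs for choice sets of varying size}
Let $\Pi=\operatorname{diag}(\pi)$. The matrix $\Pi^{-1}M(\xi,\pi)$ is self-adjoint for the inner product $\langle y,z\rangle_\pi=\sum_i\pi_iy_iz_i$. We call its eigenvalues $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{m-1}$ the \emph{spectrum} of $\xi$. Adding up its principal minors of order $m-1$ gives
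\begin{equation}\label{eq:det}
\det M^{(m)}(\xi,\pi)=\frac{\pi_1\cdots\pi_m}{\pi([m])}\,\lambda_1\cdots\lambda_{m-1}.
\end{equation}
The next lemma says that nested designs make the best use of given exposures. It is in the spirit of the classical comparisons between Laplacian eigenvalues and vertex degrees, see \citet{Gro95}.

\begin{lemma}\label{lem:major}
Let $\xi$ be a design.
\begin{enumerate}
\item[(i)] We have $\sum_{j=1}^r\lambda_j\le\sum_{j=1}^rs_{(j)}$ for all $r<m$. Moreover, $\lambda_{m-1}\le s_{(m)}$ and $\lambda_1\cdots\lambda_{m-1}\le s_{(1)}\cdots s_{(m-1)}$.
\item[(ii)] If $\xi$ is nested, then $\lambda_j=s_{(j)}$ for $1\le j<m$.
\end{enumerate}
\end{lemma}

This determines which spectra are undominated. Put $T_j=\{j,\dots,m\}$.

\begin{theorem}\label{thm:spectrum}
Let $\pi_1\ge\dots\ge\pi_m$. The spectrum of every design satisfies
\begin{equation}\label{eq:spectrum}
\sum_{j=1}^{m-1}\pi_j\lambda_j+\pi_m\lambda_{m-1}\le1 .
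\end{equation}
Conversely, every sequence $0=\lambda_0\le\dots\le\lambda_{m-1}$ with equality in \eqref{eq:spectrum} is the spectrum of the design with weights $w_{T_j}=\pi(T_j)(\lambda_j-\lambda_{j-1})$, $1\le j<m$.
\end{theorem}

Thus every design is dominated, eigenvalue by eigenvalue, by a design on the chain $T_1\supset\dots\supset T_{m-1}$. Any criterion that is monotone in the spectrum can be optimized on this chain. For the $D$-criterion the result is explicit.

\begin{theorem}\label{thm:closed}
Let $\pi_1\ge\dots\ge\pi_m$. Let $\theta$ be the unique solution of $\sum_{j<m}(\theta-\pi_j)_+=\pi_m$, and put $\tilde\pi_j=\max\{\pi_j,\theta\}$ and $1/\tilde\pi_0=0$. There is exactly one $D$-optimal design $\xi^*$ at $\pi$. Its weights are
\begin{equation}\label{eq:weights}
w^*_{T_j}=\frac{\pi(T_j)}{m-1}\left(\frac1{\tilde\pi_j}-\frac1{\tilde\pi_{j-1}}\right),\qquad 1\le j<m,
\end{equation}
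and zero on all other choice sets. Its shares are $p_i^*=\min\{1,\pi_i/\theta\}/(m-1)$, and
\begin{equation}\label{eq:value}
(m-1)^{m-1}\det M^{(m)}(\xi^*,\pi)=\frac{\pi_m}{\pi([m])}\prod_{j=1}^{m-1}\frac{\pi_j}{\tilde\pi_j},
\qquad\text{where}\quad \frac1e\le\prod_{j=1}^{m-1}\frac{\pi_j}{\tilde\pi_j}\le1 .
\end{equation}
\end{theorem}

If $r$ is the first index with $(m-r)\pi_r\le\pi(T_r)$, then $\theta=\pi(T_r)/(m-r)$. The parameter space therefore splits into finitely many polyhedral cones, and on each of them $\xi^*$ is a rational function of $\pi$. Always showing the full set is optimal if and only if $\pi_1\le\pi([m])/(m-1)$.

A common heuristic asks for similar utilities within each choice set \citep{HZ96}. The optimal design balances something else: every alternative that is ever withheld has the same overall share $1/(m-1)$. The following proposition is a stable form of this property. It uses the Kullback--Leibler divergence $\KL(x\|p)=\sum_ix_i\log(x_i/p_i)$.

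\begin{prop}\label{prop:KL}
Let $\xi$ be a design with shares $p=p(\xi,\pi)$, and let $p^*$ be the shares of the $D$-optimal design at $\pi$.
\begin{enumerate}
\item[(i)] We have $-\log\eff(\xi,\pi)\ge\KL(p^*\|p)$.
\item[(ii)] Suppose that $\xi$ is nested and $w_{[m]}>0$. Let $x$ be a probability vector with $x_i\le1/(m-1)$ for all $i$, with equality whenever $i$ is missing from some set in the support of $\xi$. Then $-\log\eff(\xi,\pi)\le\KL(x\|p)$.
\end{enumerate}
\end{prop}

\section{Algorithm}
The weights \eqref{eq:weights} depend on $\pi$, but the share $1/(m-1)$ does not. It can be enforced by counting the answers.

\begin{algorithm}[Stock-out rule]\label{alg:stock}
\ \\[1ex]
\textbf{Input:} The number $m$ of alternatives and an integer $n\ge1$.

\noindent\textbf{Initialize:} Give every alternative a stock of $n$ units and put $N=n(m-1)$.

\noindent\textbf{Computation:} For $\ell=1,\dots,N$:
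\begin{enumerate}
\item Offer the set $C_\ell$ of all alternatives with positive stock.
\item Record the answer $i_\ell$ and reduce the stock of $i_\ell$ by one.
\end{enumerate}

\noindent\textbf{Output:} The observations $(C_\ell,i_\ell)$, $1\le\ell\le N$.
\end{algorithm}

Fewer than $n(m-1)$ units have been taken before any step, so every $C_\ell$ has at least two elements.

\begin{theorem}\label{thm:main}
Let $\hat\xi$ be the realized design of Algorithm~\ref{alg:stock}.
\begin{enumerate}
\item[(i)] For every possible sequence of answers and every $\pi\in\RR^m_{>0}$,
\[
\eff(\hat\xi,\pi)\ge\left(\frac{\Lik(\pi)}{\sup_{\pi'}\Lik(\pi')}\right)^{1/N}.
\]
In particular, if a maximum likelihood estimate $\hat\pi$ exists, then $\hat\xi$ is $D$-optimal at $\hat\pi$.
\item[(ii)] For every $\pi\in\RR^m_{>0}$,
\[
\EE_\pi\bigl[-\log\eff(\hat\xi,\pi)\bigr]\le(1+\log2)\frac mN,
\qquad\text{and hence}\qquad
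\EE_\pi\eff(\hat\xi,\pi)\ge1-\frac{2m}N .
\]
\item[(iii)] Fix $m$ and $\pi$ and let $n\to\infty$. Then $\hat\xi\to\xi^*$ in probability. The maximum likelihood estimate $\hat\beta$ exists with probability tending to one, and $\sqrt N(\hat\beta-\beta)$ converges in distribution to the centered normal law with covariance $M^{(m)}(\xi^*,\pi)^{-1}$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $m=3$ and $n=2$, and suppose that the answers are $2,1,1,3$. The set $\{1,2,3\}$ is shown three times. Then alternative $1$ is sold out and $\{2,3\}$ is shown once. The likelihood is maximal at $\hat\pi=(4,1,1)$. For this parameter $\theta=2$, and \eqref{eq:weights} gives the weights $3/4$ and $1/4$.
\end{example}

\begin{remark}\label{rem:outside}
Often a set $O$ of alternatives, such as a no-choice option, must always be offered. Give these an unlimited stock and leave the rest of the algorithm unchanged. Then (i) and (ii) remain true, with optimality and efficiency taken among the designs whose choice sets all contain $O$. See the end of Appendix~\ref{app:main}.
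\end{remark}

\subsection{Performance}
The order of the loss in Theorem~\ref{thm:main}(ii) cannot be improved, and a sequential rule is needed to achieve it.

\begin{theorem}\label{thm:lower}
Let $m\ge3$.
\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ such that every sequential procedure with $N\ge m-1$ observations satisfies $\inf_\pi\EE_\pi\eff(\hat\xi,\pi)\le1-cm/N$.
\item[(ii)] Every design $\xi$ satisfies $\inf_\pi\eff(\xi,\pi)\le2e^2/m<15/m$.
\end{enumerate}
\end{theorem}

\section{Choice sets of bounded size}\label{sec:bounded}
We now cut the large sets of the optimal design into small ones. In the first two subsections, $\pi_1\ge\dots\ge\pi_m$ is given and
\[
A(t)=\{j:\pi_j\le1/t\},\qquad t>0 .
\]
We specify designs through unnormalized weights. To \emph{use $C$ at level $t$} means to add $\pi(C)\,dt$ to the weight of $C$. The integrands are piecewise constant, so that all weights are finite sums. At the end, singletons are discarded and the weights are normalized.

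\subsection{Size at most $k$}
Let $3\le k\le m$ and $h=\lfloor k/3\rfloor$. Split $[m]$ into consecutive blocks $B_1,\dots,B_b$ with $1\le|B_1|\le h$ and $|B_2|=\dots=|B_b|=h$. Put $B_i=\emptyset$ for $i>b$ and $U_i=B_i\cup B_{i+1}$. For $0<t\le1/\pi_m$, let $B_i$ be the first block that meets $A(t)$, and let $F_t=A(t)\cap B_i$. At level $t$ we use every set in the two partitions
\begin{equation}\label{eq:partitions}
F_t\cup B_{i+1},\ U_{i+2},\ U_{i+4},\ \dots
\qquad\text{and}\qquad
F_t\cup U_{i+1},\ U_{i+3},\ U_{i+5},\ \dots
\end{equation}
of $A(t)$. This defines a design $\xi_{\le k}$ whose choice sets have at most $k$ elements.

\begin{theorem}\label{thm:atmost}
For all $3\le k\le m$ and all $\pi$,
\[
\eff(\xi_{\le k},\pi)\ge\Bigl(1-\frac1m\Bigr)4^{-1/\lfloor k/3\rfloor}\ge1-\frac8k .
\]
At $\pi=\one$, every design with choice sets of size at most $k$ has efficiency at most $(1-1/k)/(1-1/m)$.
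\end{theorem}

\subsection{Size exactly $k$}
Let $2\le k<m$. Cover $[m]$ by intervals $W_1,\dots,W_b$, called \emph{windows}, such that the last element of each window is the first element of the next, $2\le|W_1|\le k$, and $|W_2|=\dots=|W_b|=k$. For $i<b$ and every $t$ with $A(t)\cap W_i\ne\emptyset$, fill up $A(t)\cap W_i$ to size $k$ with the alternatives $m,m-1,\dots$ and use the resulting set at level $t$. Finally, add $k-1$ to the weight of $W_b$. This defines a design $\xi_k$ with at most $2m$ choice sets, all of size $k$.

Let $\eff_k$ denote the efficiency relative to the best design with choice sets of size $k$. This is the $D$-efficiency considered by \citet{RKS22}.

\begin{theorem}\label{thm:exactly}
Let $\alpha=(k-1)/(m-1)$. For all $\pi$,
\[
\eff_k(\xi_k,\pi)\ge\frac{k^{-1/(k-1)}\,\alpha^\alpha(1-\alpha)^{1-\alpha}}{1+\alpha+1/(k-1)} .
\]
\end{theorem}
The right-hand side is bounded below by a positive absolute constant, and it tends to one when $k\to\infty$ and $k/m\to0$. In this range it is not feasible to list all $\binom mk$ choice sets.

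\subsection{Unknown parameter}
With sets of size at most $k$, the stock-out rule needs only a rough ranking of the alternatives.

\begin{cor}\label{cor:windows}
Let $2\le k<m$ and $\rho\ge1$, and suppose that $\pi_j\le\rho\pi_i$ whenever $i<j$. Run Algorithm~\ref{alg:stock} with stock $n$ separately in each window $W_1,\dots,W_b$. The realized design $\hat\xi$ of all $n(m-1)$ observations satisfies
\[
\EE_\pi\bigl[-\log\eff(\hat\xi,\pi)\bigr]\le\frac{2+\log(\rho k)}{k-1}+\frac4n .
\]
\end{cor}
Such a ranking can be learned with high probability from a pilot study of paired comparisons whose size does not depend on $\pi$, see \citet{FOPS17}.

\section{Applications}\label{sec:applications}
\subsection{Climate change icons}
\citet[Section~6.1]{RKS22} discuss a survey of 133 people on six icons of climate change. The estimated attractiveness of the icons NB, PB, L, THC, OA and WAIS is
\[
(0.2523,\ 0.2246,\ 0.1736,\ 0.1701,\ 0.1107,\ 0.0687).
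\]
Here $\theta\approx0.1744$, and Theorem~\ref{thm:closed} gives a design with three choice sets.
\begin{center}
\begin{tabular}{rccc}
\hline
choice set & all icons & without NB & without NB and PB\\
\hline
weight & 0.793 & 0.073 & 0.134\\
\hline
\end{tabular}
\end{center}
Without any estimate, one could ask 135 people and withdraw each icon after its 27th vote. By Theorem~\ref{thm:main}(ii) and Jensen's inequality, the expected efficiency would exceed $0.92$ whatever the true parameter is.

\subsection{Efficiency on a line}
The same authors study efficiencies along the curve $\pi=(z,z^{1/2},z^{5/4},z^{7/4},z^{3/4},1)$. For $z=16$ the ordered parameter is $(128,32,16,8,4,1)$. Then $\theta=5$, and the optimal weights on $T_1,\dots,T_5$ are
\[
\tfrac1{640}\,(189,\ 183,\ 116,\ 104,\ 48).
\]
The full choice set is optimal at $z=1$. Its efficiency is about $0.51$ at $z=16$ and tends to zero as $z\to\infty$. Algorithm~\ref{alg:stock} with $N=500$ has expected efficiency above $0.979$ for every $z$.

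\appendix

\section{Proof of Lemma~\ref{lem:major}}
\begin{proof}
(i) A variance is at most the second moment. So \eqref{eq:variance} gives $y^TM(\xi,\pi)y\le\sum_i\pi_is_iy_i^2$, and hence $\lambda_{m-1}\le s_{(m)}$.

Let $A$ consist of $r<m$ alternatives with the smallest exposures and let $B=[m]\setminus A$. The $r+1$ vectors $e_i/\sqrt{\pi_i}$, $i\in A$, and $\one_B/\sqrt{\pi(B)}$ are orthonormal for $\langle\cdot,\cdot\rangle_\pi$. By the minimum principle of \citet{Fan49}, $\lambda_0+\dots+\lambda_r$ is at most the sum of $y^TM(\xi,\pi)y$ over these vectors $y$. For a single choice set $C$, put $q=\pi(C\cap A)/\pi(C)$. Then
\[
\sum_{i\in A}\frac{M_{ii}(C,\pi)}{\pi_i}=\frac{|C\cap A|-q}{\pi(C)},
\qquad
\frac{\one_B^TM(C,\pi)\one_B}{\pi(B)}=\frac{q(1-q)}{\pi(B)}=\frac q{\pi(C)}\cdot\frac{\pi(C\cap B)}{\pi(B)}\le\frac q{\pi(C)} .
\]
Multiplying by $w_C$ and summing gives $\lambda_1+\dots+\lambda_r\le\sum_Cw_C|C\cap A|/\pi(C)=\sum_{i\in A}s_i$.

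For $c_1\ge\dots\ge c_{m-1}>0$, summation by parts now yields
\begin{equation}\label{eq:abel}
\sum_{j=1}^{m-1}c_j(s_{(j)}-\lambda_j)\ge c_{m-1}\sum_{j=1}^{m-1}(s_{(j)}-\lambda_j)\ge0 .
\end{equation}
If $s_{(1)}>0$, take $c_j=1/s_{(j)}$. The ratios $\lambda_j/s_{(j)}$ then have mean at most one, and so their product is at most one. If $s_{(1)}=0$, then $\lambda_1=0$ and both products vanish.

(ii) Label the alternatives so that the support consists of sets $T_i$. Then $s_j=\sum_{i\le j}w_{T_i}/\pi(T_i)$ is nondecreasing in $j$. Consider the weighted Helmert contrasts \citep{Lan65}
\[
h_j=e_j-\frac{\pi_j}{\pi(T_j)}\one_{T_j},\qquad 1\le j<m .
\]
Together with $\one$ they form an orthogonal basis for $\langle\cdot,\cdot\rangle_\pi$. By \eqref{eq:variance}, the vector $\Pi^{-1}M(C,\pi)y$ has entries $(y_u-\bar y_C)/\pi(C)$ for $u\in C$ and zero elsewhere. If $i\le j$, then $h_j$ is supported in $T_i$ and has weighted mean zero, so $\Pi^{-1}M(T_i,\pi)h_j=h_j/\pi(T_i)$. If $i>j$, then $h_j$ is constant on $T_i$, so $M(T_i,\pi)h_j=0$. Therefore $\Pi^{-1}M(\xi,\pi)h_j=s_jh_j$.
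\end{proof}

This proof and \eqref{eq:det} apply to arbitrary nonnegative weights, also when singletons receive weight. We use this in Appendix~\ref{app:bounded}.

\section{Proofs of Theorems~\ref{thm:spectrum} and~\ref{thm:closed}}
\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
We use \eqref{eq:abel} with $c_j=\pi_j$, the bound $\lambda_{m-1}\le s_{(m)}$, and the rearrangement inequality:
\begin{equation}\label{eq:chain}
\sum_{j=1}^{m-1}\pi_j\lambda_j+\pi_m\lambda_{m-1}\le\sum_{j=1}^m\pi_js_{(j)}\le\sum_{j=1}^m\pi_js_j=1 .
\end{equation}
For the converse, the stated weights are nonnegative and their sum is the left-hand side of \eqref{eq:spectrum}. They form a nested design with $s_j=\lambda_j$ for $j<m$ and $s_m=\lambda_{m-1}$, to which Lemma~\ref{lem:major}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
\emph{Optimality.} The function $\theta\mapsto\sum_{j<m}(\theta-\pi_j)_+$ vanishes up to $\pi_{m-1}$ and then increases strictly to infinity. So $\theta$ is well defined and $\theta>\pi_{m-1}$. The numbers $\tilde\pi_j-\pi_j$, $j<m$, are nonnegative with sum $\pi_m$. Hence every design satisfies
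\begin{equation}\label{eq:water}
\sum_{j=1}^{m-1}\tilde\pi_j\lambda_j\le\sum_{j=1}^{m-1}\pi_j\lambda_j+\pi_m\lambda_{m-1}\le1 .
\end{equation}
By the inequality of arithmetic and geometric means, $\prod_{j=1}^{m-1}\lambda_j\le\prod_{j=1}^{m-1}\lambda_j^*$, where $\lambda_j^*=1/((m-1)\tilde\pi_j)$. The sequence $\lambda^*$ is nondecreasing, and $\lambda_j^*=\lambda_{m-1}^*$ whenever $\tilde\pi_j>\pi_j$. It therefore gives equality throughout \eqref{eq:water}. By Theorem~\ref{thm:spectrum}, it is the spectrum of the design \eqref{eq:weights}, which is thus optimal by \eqref{eq:det}.

The exposures of $\xi^*$ are $s_i^*=1/((m-1)\tilde\pi_i)$ for all $i\le m$, which gives the shares. The identity in \eqref{eq:value} follows from \eqref{eq:det}. The bounds follow from $0\le\sum_{j<m}\log(\tilde\pi_j/\pi_j)\le\sum_{j<m}(\tilde\pi_j-\pi_j)/\pi_m=1$.

\emph{Uniqueness.} Let $\xi$ be optimal. Since $\log\det$ is strictly concave, $M(\xi,\pi)=M(\xi^*,\pi)$. So $\xi$ has spectrum $\lambda^*$ and gives equality in \eqref{eq:chain}. By \eqref{eq:abel}, this forces $\sum_{j<m}\lambda_j=\sum_{j<m}s_{(j)}$. On the other hand, the trace of $\Pi^{-1}M(\xi,\pi)$ is $\sum_is_i-\sum_Cw_C/\pi(C)$. Thus $s_{(m)}=\sum_Cw_C/\pi(C)$, which means that some alternative $v$ belongs to every set in the support.

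For $i\ne j$, the number $a_{ij}=\sum_{C\ni i,j}w_C/\pi(C)^2$ equals $-M_{ij}(\xi,\pi)/(\pi_i\pi_j)$, so it is the same for $\xi$ and $\xi^*$. Hence $a_{ij}=a^*_{\min\{i,j\}}$, where $a_i^*=\sum_{l\le i}w^*_{T_l}/\pi(T_l)^2$ is nondecreasing. For $i\ne v$ and $j>i$ we get
\[
\sum_{C\ni i,j}\frac{w_C}{\pi(C)^2}=a_i^*\ge a_{iv}=\sum_{C\ni i}\frac{w_C}{\pi(C)^2}.
\]
So a support set that contains $i\ne v$ contains all $j>i$. Every support set has an element other than $v$, and therefore contains $m$. We may thus take $v=m$, and then every support set is one of the $T_j$. The equations $a_{jm}=a_j^*$ now determine the weights.
\end{proof}

\section{Proof of Proposition~\ref{prop:KL}}
\begin{proof}
For $s\in\RR^m_{>0}$ let $\Phi(s)=\frac1{m-1}\sum_{j<m}\log s_{(j)}$. By \eqref{eq:det} and Lemma~\ref{lem:major}, a design with positive exposures $s$ satisfies
\begin{equation}\label{eq:Phi}
\frac1{m-1}\log\det M^{(m)}(\xi,\pi)\le\kappa+\Phi(s),
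\end{equation}
with equality if it is nested. Here $\kappa$ depends only on $\pi$. For every probability vector $x$,
\begin{equation}\label{eq:identity}
\sum_{i=1}^mx_i\log s_i-\Phi(s)=\sum_{i=1}^m\Bigl(\frac1{m-1}-x_i\Bigr)\log\frac{s_{(m)}}{s_i}.
\end{equation}
This is nonnegative if all $x_i\le1/(m-1)$. It is zero if $x_i=1/(m-1)$ whenever $s_i<s_{(m)}$.

(i) We may assume $\eff(\xi,\pi)>0$, so that all exposures are positive. For $x=p^*$, the expression \eqref{eq:identity} is nonnegative at $s$ and zero at $s^*$. Therefore
\[
\log\eff(\xi,\pi)\le\Phi(s)-\Phi(s^*)\le\sum_ip_i^*\log\frac{s_i}{s_i^*}=-\KL(p^*\|p).
\]

(ii) An alternative that belongs to all support sets has maximal exposure. So \eqref{eq:identity} is zero at $s$. Let $\xi'$ be any design with positive determinant, and let $s'$ and $p'$ be its exposures and shares. By \eqref{eq:Phi} and \eqref{eq:identity},
\[
\frac1{m-1}\log\frac{\det M^{(m)}(\xi',\pi)}{\det M^{(m)}(\xi,\pi)}
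\le\Phi(s')-\Phi(s)\le\sum_ix_i\log\frac{s_i'}{s_i}
=\KL(x\|p)-\KL(x\|p').
\]
The claim follows since $\KL(x\|p')\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $X_i$ be the number of times that $i$ is chosen, and put $x_i=X_i/N$, $s=s(\hat\xi,\pi)$ and $p=p(\hat\xi,\pi)$. The design $\hat\xi$ is nested and $C_1=[m]$. Moreover $x_i\le n/N=1/(m-1)$, with equality if $i$ was withdrawn. Proposition~\ref{prop:KL}(ii) gives
\begin{equation}\label{eq:pathwise}
-\log\eff(\hat\xi,\pi)\le\KL(x\|p)
\end{equation}
for every sequence of answers and every $\pi$.

\medskip
(i) Put $\pi_i'=x_i/s_i$. This is one step of the minorization algorithm for the likelihood \citep{Hun04}. Some entries of $\pi'$ may vanish, but $\pi'_{i_\ell}>0$ for all $\ell$. So $\Lik$ extends continuously to $\pi'$, and $0<\Lik(\pi')\le\sup\Lik$. We have $\sum_C\hat w_C\pi'(C)/\pi(C)=\sum_i\pi_i's_i=1$. Jensen's inequality therefore gives
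\[
\frac1N\log\frac{\Lik(\pi')}{\Lik(\pi)}
=\sum_ix_i\log\frac{x_i}{p_i}-\sum_C\hat w_C\log\frac{\pi'(C)}{\pi(C)}\ge\KL(x\|p).
\]
Together with \eqref{eq:pathwise}, this proves (i).

\medskip
(ii) We embed the experiment in continuous time, as is customary for urn schemes \citep{AK68}. Let $Z_1,\dots,Z_m$ be independent Poisson processes with rates $\pi_1,\dots,\pi_m$, and let $\sigma$ be the first time at which $\sum_j\min\{Z_j(t),n\}=N$. The first $N$ jumps of the Markov process $(\min\{Z_j(t),n\})_j$ have the same law as the answers in Algorithm~\ref{alg:stock}. Given the answers, the waiting time before jump $\ell$ is exponential with mean $1/\pi(C_\ell)$.

Let $S_i$ be the minimum of $\sigma$ and the time of the $n$-th point of $Z_i$. This is the length of time for which $i$ is on offer. Thus
\[
X_i=Z_i(S_i),\qquad \EE[\pi_iS_i\mid\text{answers}]=\pi_i\sum_{\ell:\,i\in C_\ell}\frac1{\pi(C_\ell)}=Np_i .
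\]
The function $d(a,\mu)=a\log(a/\mu)-a+\mu$, with $d(0,\mu)=\mu$, is nonnegative and convex in $\mu$. Since $\sum_iX_i=\sum_iNp_i$, the conditional Jensen inequality gives
\begin{equation}\label{eq:deviance}
N\,\EE\KL(x\|p)=\sum_{i=1}^m\EE\,d(X_i,Np_i)\le\sum_{i=1}^m\EE\,d(X_i,\pi_iS_i).
\end{equation}

Fix $i$ and condition on all processes $Z_j$ with $j\ne i$. Then
\[
g(t)=\min\Bigl\{n,\ \Bigl(N-\sum_{j\ne i}\min\{Z_j(t),n\}\Bigr)_+\Bigr\}
\]
is a fixed nonincreasing function. We claim that $Z_i(S_i)=g(S_i)$. At time $S_i$, the value $Z_i(S_i)$ is at most each of the two terms in the minimum. It equals the second if $S_i=\sigma$ and the first otherwise, which proves the claim. As $Z_i$ is nondecreasing and $g$ is nonincreasing, it follows that
\begin{equation}\label{eq:crossing}
S_i\le t\ \Longrightarrow\ Z_i(t)\ge g(t),
\qquad\qquad
S_i\ge t\ \Longrightarrow\ Z_i(t)\le g(t).
\end{equation}
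For $z>0$, split the set of all $t>0$ with $d(g(t),\pi_it)\ge z$ into the part $I_+$ where $g(t)\ge\pi_it$ and the remainder $I_-$. The Chernoff bounds for a Poisson variable $Z$ with mean $\mu$ state that $\PP(Z\ge a)\le e^{-d(a,\mu)}$ for $a\ge\mu$ and $\PP(Z\le a)\le e^{-d(a,\mu)}$ for $0\le a\le\mu$. With \eqref{eq:crossing} they give
\[
\PP(S_i\le t)\le e^{-z}\quad(t\in I_+),\qquad\quad
\PP(S_i\ge t)\le e^{-z}\quad(t\in I_-).
\]
The events $\{S_i\le t\}$ increase with $t$, so their union over $t\in I_+$ has probability at most $e^{-z}$. This union contains $\{S_i\in I_+\}$. In the same way $\PP(S_i\in I_-)\le e^{-z}$. Since $X_i=g(S_i)$, we obtain
\[
\EE\,d(X_i,\pi_iS_i)\le\int_0^\infty\min\{1,2e^{-z}\}\,dz=1+\log2 .
\]
Now \eqref{eq:pathwise} and \eqref{eq:deviance} give the first inequality in (ii). The second follows from $y\ge1+\log y$.

\medskip
(iii) By (ii), $\eff(\hat\xi,\pi)\to1$ in probability. The efficiency is continuous on the compact set of designs and has the unique maximizer $\xi^*$. Hence $\hat\xi\to\xi^*$ in probability.

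Let $H=M^{(m)}(\xi^*,\pi)$, and let $\sqrt N\,Y_N$ be the score at the true $\beta$. The score is a sum of $N$ bounded martingale differences whose conditional covariances add up to $NM^{(m)}(\hat\xi,\pi)$, and $M^{(m)}(\hat\xi,\pi)\to H$ in probability. By the central limit theorem for martingale arrays \citep[Corollary~3.1]{HH80}, $Y_N$ is asymptotically centered normal with covariance $H$. The Hessian of $\log\Lik$ at any parameter $\pi'$ is $-NM^{(m)}(\hat\xi,\pi')$. Thus
\[
\log\Lik(\beta+u/\sqrt N)-\log\Lik(\beta)=u^TY_N-\tfrac12u^THu+o_\PP(1),
\]
uniformly for $u$ in compact sets. Fix $\varepsilon>0$. With probability tending to one, the left-hand side is larger at $u=H^{-1}Y_N$ than anywhere on the sphere of radius $\varepsilon$ around that point. It is concave in $u$, so its maximum is then attained inside the sphere. Hence $\sqrt N(\hat\beta-\beta)=H^{-1}Y_N+o_\PP(1)$.
\end{proof}

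In the setting of Remark~\ref{rem:outside}, every admissible design has $s_i=s_{(m)}$ for $i\in O$. The terms with $i\in O$ vanish in \eqref{eq:identity}, so the proof of Proposition~\ref{prop:KL}(ii) needs no bound on these $x_i$ when $\xi'$ is admissible. This gives \eqref{eq:pathwise}. The proof of (i) is unchanged, and in the proof of (ii) the stock $n$ is replaced by $\infty$ for the alternatives in $O$.

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(i) We show that a single design is nearly optimal only on a small set of parameters, and then apply the volume form of Fano's argument \citep{DW13}. The constants $c_1,c_2,c_3$ are positive and absolute.

Let $r=m-2$, $\delta=\sqrt{r/N}\le1$ and $K=[-\delta,\delta]^r$. For $\gamma\in\RR^r$ put $\pi^\gamma=(e^{\gamma_1},\dots,e^{\gamma_r},\frac16,\frac16)$. For $\gamma\in K$, Theorem~\ref{thm:closed} applies with $\theta=\frac13<e^{-1}$. So the optimal shares $p^*$ do not depend on $\gamma\in K$, and by \eqref{eq:value} the optimal determinant is at least $(12e)^{-1}(r+1)^{-(r+2)}$.

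For a design $\xi$ and $0<\eta\le1$, let $G(\xi)=\{\gamma\in K:\eff(\xi,\pi^\gamma)\ge e^{-\eta}\}$, and suppose that this set is nonempty. Then the graph of $M(\xi,\pi)$ is connected, so $M^{(m)}(\xi,\pi)$ is positive definite for all $\pi$. The map
\[
\Psi\colon\gamma\mapsto\bigl(p_1(\xi,\pi^\gamma),\dots,p_r(\xi,\pi^\gamma)\bigr)
\]
is the gradient of $\sum_Cw_C\log\pi^\gamma(C)$. Its Jacobian $\Psi'$ is the leading $r\times r$ block of $M(\xi,\pi^\gamma)$. This block is positive definite, so $\Psi$ is injective. Its Schur complement in $M^{(m)}$ is a number that is at most $M_{m-1,m-1}\le1$. Hence, on $G(\xi)$,
\[
\det\Psi'\ge\det M^{(m)}(\xi,\pi^\gamma)\ge e^{-(r+1)}(12e)^{-1}(r+1)^{-(r+2)}\ge(c_1/r)^r .
\]
By Proposition~\ref{prop:KL}(i) and Pinsker's inequality, $\Psi$ maps $G(\xi)$ into the $\ell^1$-ball of radius $\sqrt{2\eta}$ around $(p_1^*,\dots,p_r^*)$. This ball has volume $(2\sqrt{2\eta})^r/r!\le(2e\sqrt{2\eta}/r)^r$. A change of variables gives $\vol G(\xi)\le(c_2\sqrt\eta)^r$. We choose $\eta=c_3\delta^2$ with $c_3\le1$ so small that
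\begin{equation}\label{eq:volume}
\vol G(\xi)\le e^{-3r}\vol K\qquad\text{for all designs }\xi .
\end{equation}

Now let $\gamma$ be uniform on $K$. Let $P$ be the joint law of $\gamma$ and the data when the procedure runs at $\pi^\gamma$. Let $Q$ be their joint law when it runs at $\pi^0$, independently of $\gamma$. For any choice set, the divergence of the answer distribution at $\pi^\gamma$ from that at $\pi^0$ is at most $\delta^2/2$. Indeed, by Taylor's formula it is half the variance, at an intermediate parameter, of a variable with values in $[-\delta,\delta]$. The chain rule gives $\KL(P\|Q)\le N\delta^2/2=r/2$.

The event $E=\{\gamma\in G(\hat\xi)\}$ has $Q(E)\le e^{-3r}$ by \eqref{eq:volume}. The data processing inequality gives $\KL(P\|Q)\ge3rP(E)-\log2$, and so $P(E)<1/2$. Thus for some $\gamma\in K$ the efficiency is below $e^{-\eta}$ with probability at least $1/2$. For this parameter,
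\[
\EE\eff(\hat\xi,\pi^\gamma)\le1-\frac{1-e^{-\eta}}2\le1-\frac\eta4\le1-\frac{c_3m}{12N}.
\]

(ii) For an ordering $v_1,\dots,v_m$ of the alternatives, put $\pi_{v_j}=\varepsilon^j$ and let $\varepsilon\to0$. Let $u_j$ be the total weight of the sets $C$ with $C\cap\{v_1,\dots,v_{j+1}\}=\{v_j,v_{j+1}\}$. In $M(\xi,\pi)$ the edge $v_iv_j$ has weight at most $\varepsilon^{|i-j|}$, and the edge $v_jv_{j+1}$ has weight $\varepsilon(u_j+o(1))$. Every spanning tree other than the path $v_1,\dots,v_m$ therefore contributes $O(\varepsilon^m)$ to the determinant, so
\[
\det M^{(m)}(\xi,\pi)=\varepsilon^{m-1}(u_1\cdots u_{m-1}+o(1)).
\]
For small $\varepsilon$ we have $\theta=\varepsilon^{m-1}+\varepsilon^m$, and \eqref{eq:value} shows that the efficiency tends to $(m-1)(u_1\cdots u_{m-1})^{1/(m-1)}$.

Choose the ordering uniformly at random. For fixed $C$, the $\binom{j+1}2$ events $C\cap\{v_1,\dots,v_{j+1}\}=\{v_a,v_b\}$, $a<b\le j+1$, are disjoint and equally likely. Hence $\binom{j+1}2\EE u_j\le1$, and some ordering has $\sum_{j<m}\binom{j+1}2u_j\le m-1$. For this ordering, the inequality of arithmetic and geometric means and $(m-1)!\ge(m/e)^{m-1}$ give
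\[
u_1\cdots u_{m-1}\le\frac{2^{m-1}}{(m-1)!\,m!}\le\Bigl(\frac{2e^2}{m^2}\Bigr)^{m-1}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:bounded}}\label{app:bounded}
Let $V(C)=\pi(C)M(C,\pi)$, with $V(C)=0$ if $|C|\le1$. Using $C$ at level $t$ adds $V(C)\,dt$ to the information matrix. For disjoint sets $A$ and $B$, the decomposition of variance reads
\[
V(A\cup B)=V(A)+V(B)+J(A,B),\qquad y^TJ(A,B)y=\frac{\pi(A)\pi(B)}{\pi(A\cup B)}(\bar y_A-\bar y_B)^2,
\]
where $J(A,B)=0$ if one of the sets is empty. In particular, $V$ is increasing in the Loewner order.

Suppose that $A(t)\cap W$ is used at every level $t$, for some $W\subseteq[m]$. These weights are nested and give $j\in W$ the exposure $1/\pi_j$. Their total is therefore $|W|$. By \eqref{eq:det} and Lemma~\ref{lem:major}(ii), their information matrix, as a Laplacian on $W$, has reduced determinant
\begin{equation}\label{eq:window}
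\frac{\min_{j\in W}\pi_j}{\pi(W)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:atmost}]
Give each of the two partitions \eqref{eq:partitions} the factor $\frac12$. The total weight is then at most $\int\pi(A(t))\,dt=m$. Let $M$ be the corresponding unnormalized information matrix.

Put $t_0=0$ and $t_i=1/\min_{j\in B_i}\pi_j$. Then $B_i$ is the first block meeting $A(t)$ exactly when $t_{i-1}<t\le t_i$. The contribution of such a level to $M$ is
\[
\tfrac12\Bigl(V(F_t\cup B_{i+1})+V(F_t\cup U_{i+1})+\sum_{l\ge i+2}V(U_l)\Bigr)
=R_t+\sum_{l>i}\Bigl(V(B_l)+\tfrac12J(B_l,B_{l+1})\Bigr),
\]
where
\[
R_t=\tfrac12\bigl(V(F_t\cup B_{i+1})-V(B_{i+1})\bigr)+\tfrac12\bigl(V(F_t\cup U_{i+1})-V(U_{i+1})\bigr)\succeq0 .
\]
Hence $M=K_1+\dots+K_b$ with
\[
K_i=\int_{t_{i-1}}^{t_i}R_t\,dt+t_{i-1}\Bigl(V(B_i)+\tfrac12J(B_i,B_{i+1})\Bigr).
\]
Each $K_i$ is positive semidefinite, and its rows and columns in $B_1\cup\dots\cup B_{i-1}$ vanish.

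We first bound the diagonal blocks. For $i<b$ let
\[
L_i=\int_0^{t_i}V(A(t)\cap U_i)\,dt=\int_{t_{i-1}}^{t_i}V(F_t\cup B_{i+1})\,dt+t_{i-1}V(U_i).
\]
Merge $B_{i+1}$ into one alternative of attractiveness $\pi(B_{i+1})$. Then $L_i[B_i]$ is the reduced information matrix of nested weights in which $j\in B_i$ has exposure $1/\pi_j$ and the merged alternative has the largest exposure $t_i$. By \eqref{eq:det} and Lemma~\ref{lem:major}(ii), $\det L_i[B_i]=\pi(B_{i+1})/\pi(U_i)$.

The matrices $V(B_{i+1})$ and $V(U_{i+1})$ vanish on $B_i$. Monotonicity of $V$ thus gives $R_t[B_i]\succeq V(F_t\cup B_{i+1})[B_i]$ for $t_{i-1}<t\le t_i$. It follows that $K_i[B_i]\succeq L_i[B_i]-\frac12E_i$, where $E_i=t_{i-1}J(B_i,B_{i+1})[B_i]$ has rank at most one and satisfies $0\preceq E_i\preceq L_i[B_i]$. Therefore
\[
\det K_i[B_i]\ge\frac{\pi(B_{i+1})}{2\pi(U_i)}\quad(i<b),
\qquad
\det K_b[B_b\setminus\{m\}]=\frac{\pi_m}{\pi(B_b)} .
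\]
The second formula is \eqref{eq:window}, because $K_b=\int V(A(t)\cap B_b)\,dt$.

The Schur complement of $M[B_1]=K_1[B_1]$ in $M^{(m)}$ is the corresponding Schur complement in $K_1^{(m)}$, which is positive semidefinite, plus the remaining block of $K_2+\dots+K_b$. Dropping the first summand and repeating this step gives
\[
\det M^{(m)}\ge\det K_b[B_b\setminus\{m\}]\prod_{i<b}\det K_i[B_i]
\ge\frac1{2^{b-1}}\frac{\pi_m}{\pi(U_1)}\prod_{i=2}^{b-1}\frac{\pi(B_i)}{\pi(U_i)}
\ge\frac1{4^{b-1}}\frac{\pi_m}{\pi([m])}.
\]
In the last step we used $\pi(B_i)\ge\pi(B_{i+1})$ for $i\ge2$. We divide $M$ by the total weight, compare with \eqref{eq:value} and use $(b-1)h\le m-1$. This proves the first inequality. The second follows from $m\ge k$, $h\ge k/5$ and $1+5\log4<8$.

At $\pi=\one$, the matrix $M(C,\one)$ has trace $1-1/|C|$. The optimal design is the full set, whose nonzero eigenvalues are equal. The upper bound follows from the inequality of arithmetic and geometric means.
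\end{proof}

In the last two proofs, $b$ is the number of windows and $\mu_i=\min_{j\in W_i}\pi_j$. We have $\sum_i(|W_i|-1)=m-1$ and $b-1\le(m-1)/(k-1)$. If every edge of a graph lies within a window, then its spanning trees are the unions of spanning trees of the windows. By Kirchhoff's theorem, its reduced determinant is then the product of those of the windows.

\begin{proof}[Proof of Theorem~\ref{thm:exactly}]
Put $t_0=0$ and $t_i=1/\mu_i$. The set $A(t)\cap W_i$ needs filling only for $t_{i-1}<t\le t_i$, and these intervals are disjoint. The fillers come from the last $k-1$ alternatives, each of which has attractiveness at most $\mu_{b-1}$. So filling adds at most $t_{b-1}(k-1)\mu_{b-1}=k-1$ to the total weight. The total is therefore at most
\[
\sum_{i<b}|W_i|+2(k-1)=(m-1)+(b-1)+(k-1)\le(m-1)\Bigl(1+\frac1{k-1}+\alpha\Bigr).
\]
Since $V$ is increasing, the unnormalized information matrix $M$ dominates the one without fillers. Let
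\[
\Omega=\frac{\pi(W_b)}{\pi([m])}\prod_{j\in W_b}\frac{\pi_j}{\pi(W_b)} .
\]
The product formula, \eqref{eq:window} and $\mu_i\ge\pi(W_{i+1})/k$ give
\[
\det M^{(m)}\ge\prod_{i<b}\frac{\mu_i}{\pi(W_i)}\cdot(k-1)^{k-1}\prod_{j\in W_b}\frac{\pi_j}{\pi(W_b)}
\ge k^{-(b-1)}(k-1)^{k-1}\,\Omega .
\]

Now let $\xi$ be any design with choice sets of size $k$. Each of them has $\pi(C)\ge\pi(W_b)$, so $s_j\le1/\pi(W_b)$ for all $j$. By \eqref{eq:det} and Lemma~\ref{lem:major}(i),
\[
\det M^{(m)}(\xi,\pi)\le\frac{\pi_1\cdots\pi_m}{\pi([m])}\,s_1\cdots s_{m-1}
\le\Omega\,p_1\cdots p_{m-k}\le\Omega\,(m-k)^{-(m-k)} .
\]
We normalize $M$, divide the two bounds and take the $(m-1)$-th root. This gives the claim, since $k-1=\alpha(m-1)$ and $m-k=(1-\alpha)(m-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:windows}]
Let $k_i=|W_i|$, and let $f_i$ be the efficiency of the $i$-th run for the model on $W_i$. This run receives the fraction $(k_i-1)/(m-1)$ of all observations. The product formula and the lower bound in \eqref{eq:value}, applied to each window, give
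\[
(m-1)^{m-1}\det M^{(m)}(\hat\xi,\pi)\ge\prod_{i=1}^b\frac{\mu_i}{e\,\pi(W_i)}\,f_i^{\,k_i-1}.
\]
No element of $W_{i+1}$ precedes an element of $W_i$, so $\pi(W_{i+1})\le\rho k\mu_i$. Hence
\[
\prod_{i=1}^b\frac{\mu_i}{\pi(W_i)}\ge(\rho k)^{-(b-1)}\,\frac{\min_j\pi_j}{\pi([m])}.
\]
The upper bound in \eqref{eq:value} and Theorem~\ref{thm:main}(ii) now yield
\[
(m-1)\,\EE_\pi\bigl[-\log\eff(\hat\xi,\pi)\bigr]\le b+(b-1)\log(\rho k)+\frac{1+\log2}n\sum_{i=1}^bk_i .
\]
The claim follows from $b-1\le(m-1)/(k-1)$, $b\le2(m-1)/(k-1)$ and $\sum_ik_i\le2(m-1)$.
\end{proof}

\end{document}
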